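# Schema Extension with Two Public Marginals: Matching Worst-Case Bounds on the $L_p$ Distance to Feasibility, $1<p<\infty$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose an $r\times c$ histogram must be divided among locales whose row and column totals are public. Abowd et al. showed that deciding whether this can be done is NP-complete, even for $r=3$. We determine how well it can be done approximately, in the worst case over $c$ and the number of locales.

Measure error by its $p$-th power mean over the $rc$ cells, with $1<p<\infty$ fixed, and let $\alpha=(p-1)/(3p-2)$. We give a randomized algorithm, running in expected polynomial time, that converts any fractional division into an integer one. It keeps every public total and changes the histogram by $O_p(r^{\alpha})$ in expectation. Conversely, for every fixed $r\ge3$ it is NP-hard to distinguish histograms that can be divided exactly from those that must change by $\Omega(r^{\alpha})$. For root mean square error the threshold is therefore $\Theta(r^{1/4})$. This is polynomially below the $O(\sqrt r)$ supplied by discrepancy theory. If structural zeros are also allowed, the threshold becomes $\Theta(\sqrt r)$.

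## 1. INTRODUCTION

An agency that releases differentially private counts often has to respect other counts that are already known exactly. The Census TopDown algorithm of Abowd et al. [1] meets this obligation one geographic level at a time. It fixes a histogram for a large region and later divides its records among smaller locales. The first histogram has to be chosen with care, since there may be no division that agrees with what is known about the locales.

### 1.1 Two Public Marginals

When the known counts concern one attribute, network flows describe the histograms that can be divided [1, Theorem 3]. With two attributes, divisibility into fractional people no longer implies divisibility into whole people.

**Example 1.** *The first attribute has values $1,2,3$, and the second has values $A_0,A_1,B_0,B_1,C_0,C_1$. Four locales each have three residents, one with each value of the first attribute. Their values of the second attribute are*

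$$\{A_0,B_0,C_0\},\quad \{A_0,B_1,C_1\},\quad \{A_1,B_0,C_1\},\quad \{A_1,B_1,C_0\}.$$

*Consider this regional histogram.*

| | $A_0$ | $A_1$ | $B_0$ | $B_1$ | $C_0$ | $C_1$ |
|---|---|---|---|---|---|---|
| 1 | 1 | 1 | 1 | 1 | 0 | 0 |
| 2 | 0 | 0 | 1 | 1 | 1 | 1 |
| 3 | 1 | 1 | 0 | 0 | 1 | 1 |

*Each locale can take half a person from every nonzero cell in its three columns. With whole people, a locale must assign $(A,B,C)$ either to $(1,2,3)$ or to $(3,1,2)$. Any two locales share a column and so must choose differently, which is impossible.*

In general the decision problem is NP-complete [1, Theorem 2].

### 1.2 Distance to Feasibility

When no division exists, TopDown invokes a failsafe that lets the locale histograms add up to something near the regional one [1, Section 9]. NP-completeness does not say how near an efficient algorithm can get. It leaves open both a negligible error per cell and a very large one. We settle this question for the $L_p$ norms with $1<p<\infty$. These include the least squares norm that TopDown uses for estimation.

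### 1.3 Contributions of the Paper

Let the attributes have $r$ and $c$ values, normalize the $L_p$ norm to be an average over cells, and put

$$\alpha(p)=\frac{p-1}{3p-2},\qquad \alpha(\infty)=\frac13 .$$

- **Hardness.** For each fixed $r\ge3$ and $1\le p\le\infty$, we strengthen [1, Theorem 2] to an NP-hard gap between error $0$ and error $\varepsilon r^{\alpha(p)}$, where $\varepsilon>0$ is an absolute constant (Theorem 1).
- **A matching algorithm.** For $1<p<\infty$, fractional locale histograms can be made integral with expected aggregate error $O_p(r^{\alpha(p)})$ (Theorem 2). The bound does not depend on $c$, the population or the number of locales. It also holds when the public marginals are given as nested upper and lower bounds.
- **Structural zeros.** If some cells are required to be empty, the optimal exponent is $1/2$ for every finite $p$ (Theorem 4). In particular, rounding each entry to its floor or ceiling cannot attain the bound of Theorem 2.

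The bounds match as functions of $r$ in the worst case over $c$. Our hard instances have far more columns than rows. At $p=1$ and $p=\infty$ our upper and lower bounds do not match.

Section 2 states the problem and Section 3 reviews earlier work. Sections 4 and 5 present the hardness result and the algorithm. Section 6 lists the outside results we use. Section 7 gives the consequences for implied constraints, and Section 8 concludes. Proofs are in the appendix.

## 2. PROBLEM STATEMENT

### 2.1 Notation

Write $[n]=\{1,\dots,n\}$. A *cell* is a pair $a=(i,j)\in[r]\times[c]$. For an $r\times c$ matrix $X$, put

$$|X|_p=\Big(\frac1{rc}\sum_a|X[a]|^p\Big)^{1/p},\qquad |X|_\infty=\max_a|X[a]| .$$

This quantity is nondecreasing in $p$. Unnormalized norms are written $\|\cdot\|_p$. Finite exponents $p$ are rational, and input numbers are written in binary. Constants hidden by $O(\cdot)$ are absolute unless a subscript says otherwise. We will use the identity

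$$(1-2\alpha(p))(1-1/p)=\alpha(p). \tag{1}$$

### 2.2 Public Knowledge

There are $m$ locales. A family of sets is *laminar* if any two of its members are nested or disjoint.

**Definition 1 (Marginal bounds).** *Locale $\ell$ has a laminar family of sets of rows and a laminar family of sets of columns. Each set has integer lower and upper bounds on the number of people in it. Upper bounds may be infinite, except for one on the total population. The polytope $P_\ell$, assumed nonempty, consists of the nonnegative real $r\times c$ matrices that obey these bounds.*

The case of *exact marginals*, in which every row sum and column sum is prescribed, is the setting of [1, Theorem 2]. The constraints of [1, Theorem 3] are marginal bounds on a single attribute. Define

$$\mathcal P=\Big\{\sum_\ell X_\ell: X_\ell\in P_\ell\Big\},\qquad \mathcal E=\Big\{\sum_\ell Y_\ell: Y_\ell\in P_\ell\cap\mathbb Z^{r\times c}\Big\}.$$

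Thus $\mathcal E$ is the set of histograms that can be extended with a location attribute. Membership in its relaxation $\mathcal P$ is a linear program of polynomial size.

**Problem 1 (Approximate extension).** *Given the public knowledge and a nonnegative integer histogram $H$, find integer matrices $Y_\ell\in P_\ell$ whose sum is close to $H$. The best possible error is*

$$d_p(H)=\min_{H'\in\mathcal E}|H-H'|_p .$$

## 3. RELATED WORK

Extension with exact marginals is the existence problem for three-way tables with given line sums. De Loera and Onn proved it NP-complete for $r=3$ [11], and [1, Theorem 2] rests on their result. They later showed that such tables can represent every bounded integer program [12]. When both $r$ and $c$ are fixed, $n$-fold integer programming solves the problem in polynomial time [10]. Brinkop et al. [8] allow $n$-fold constraints to be violated slightly, but their running time is at least exponential in the number of linking constraints, here $rc$.

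The strongest earlier bound we know that is independent of $c$ and $m$ comes from discrepancy theory. Rounding one binary digit at a time, as in Lovász, Spencer and Vesztergombi [17], reduces the task to signing cycles that each meet at most $2r$ cells. The Beck–Fiala theorem [7] then gives error $O(r)$ in every cell. The recent proof of the Komlós conjecture by Guo, Fang and Lu [14], and their real-RAM algorithm [15], give $O(\sqrt r)$. Theorem 4 shows that signing alone cannot do better, even on average over cells.

The closest work that goes beyond signing is by Balasubramanian, Kalyanasundaram and Velauthapillai [4]. They round colored bipartite $b$-matchings with a logarithmic loss per color. For exact marginals, this bounds the shortfall in each cell by $O(\log(rcm))$, and hence bounds the mean absolute error. It does not control how the surplus concentrates once the locales are completed, which is the difficulty for $p>1$. Cutting alternating cycles also appears in budgeted matching [13].

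We borrow several techniques. Alternating linear algebra with cutting is the idea behind the necklace splitting algorithm of Alon and Graur [2]. Our random walk is a version of those of Bansal and Garg [6] and Bansal [5], guided by a potential in the style of Levy, Ramadas and Rothvoss [16]. Composing a gap problem with a matrix of large discrepancy is due to Charikar, Newman and Nikolov [9]. Our way of overlaying instances is inspired by dense unions of induced matchings [3]. The new elements are the randomized cycle splitting with its load analysis, and a reduction that stays sound however the locales depart from their cycles.

## 4. HARDNESS RESULTS

**Theorem 1.** *There is an absolute constant $\varepsilon>0$ such that the following holds for every fixed $r\ge3$ and $p\in[1,\infty]$. Consider instances with exact marginals, all equal to $0$ or $1$, and with $c$ and $m$ unrestricted.*

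*(a) It is NP-hard to distinguish $d_p(H)=0$ from $d_p(H)\ge\varepsilon r^{\alpha(p)}$.*

*(b) There is an instance with an integer histogram $H\in\mathcal P$ and $d_p(H)\ge\varepsilon r^{\alpha(p)}$.*

The proof is in Appendices A and B.

As in Example 1, each locale in the reduction has just two arrangements that avoid the zero cells of $H$. It now has $3k$ residents. If the locales mostly keep to these arrangements, the average error is of order at least $\sqrt k$. Otherwise they put $\Omega(rc)$ people into zero cells. We arrange that each column offers only $O(k)$ such cells, so this costs $\Omega((r/k)^{1-1/p})$. By (1), the two costs agree at $k\approx r^{2\alpha(p)}$.

## 5. THE SPLITTING ALGORITHM

**Theorem 2.** *Let $1<p<\infty$, and let the public knowledge consist of marginal bounds. Given rational $X_\ell\in P_\ell$, a randomized algorithm with expected polynomial running time always returns integer $Y_\ell\in P_\ell$, and*

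$$\mathbb E\,\Big|\sum_\ell Y_\ell-\sum_\ell X_\ell\Big|_p\le C_p\,r^{\alpha(p)},\qquad C_p=O\Big(\frac{p^3}{p-1}\Big).$$

The proof is in Appendix E. By symmetry, $r$ may be taken to be the smaller domain size. The central case, described here, is that all entries are multiples of $1/2$. The routine has an integer parameter $k\ge16$.

### 5.1 Initialization

Represent each locale by a network. First add the full set and all singletons to both laminar families, with trivial bounds where none are given. Then make one node for each set, and add these arcs:

- an arc from each row set to each of its children, with the child's bounds;
- an arc from each column set to its parent, with that column set's bounds;
- an arc from the column root to the row root, with the bounds on the total;
- a *cell arc* from row $i$ to column $j$ for each cell $(i,j)$, with bounds $[0,\infty)$.

Points of $P_\ell$ correspond to feasible circulations, and integer points to integer circulations.

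By flow conservation, every node meets an even number of arcs with noninteger flow. Partition these arcs into simple cycles, ignoring their directions, and fix a direction of travel around each cycle.

Give each cycle $u$ a value $t_u$, initially $1/2$. The flow on an arc is the floor of its initial flow, plus $t_u$ if it is a forward arc of $u$, or plus $1-t_u$ if it is a backward arc of $u$. Any values in $[0,1]$ give feasible circulations. A cycle is *active* if $0<t_u<1$. Inactive cycles are never changed.

The cell arcs of the initial cycles are called *original*. Let $v_u[a]$ be $+1$ or $-1$ if $u$ contains a forward or backward original arc at cell $a$, and $0$ otherwise. A simple cycle has at most $2r$ cell arcs. The *degree* of a cell is the number of active cycles, over all locales, that have an original arc there.

### 5.2 Splitting a Cycle

Let $(i,j)$ and $(i',j')$ be original arcs that a cycle traverses in the same direction. Since the cycle is simple, $i\ne i'$ and $j\ne j'$.

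To *split* at these arcs, remove them from the cycle and insert new arcs $(i,j')$ and $(i',j)$, called *chords*. The removed arcs keep only their integer base flow. The chords have base flow zero, are traversed in the same direction as the removed arcs, and count toward their own cells. In the forward case,

$$i\to j\rightsquigarrow i'\to j'\rightsquigarrow i\qquad\text{becomes}\qquad j\rightsquigarrow i'\to j\quad\text{and}\quad j'\rightsquigarrow i\to j' .$$

The backward case is symmetric. Both new cycles are simple and inherit the value $t_u$. No row or column sum changes, so the circulation stays feasible. We say that the split *touches* the four cells involved.

For a set $T$ of cells, a *$T$-arc* is an original arc at a cell of $T$. A *random split* of a cycle with $L>16$ such arcs is made as follows.

1. Put $g=\lfloor L/8\rfloor$ and select $4g$ of the $T$-arcs that share a direction.
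2. Divide them, in cyclic order, into four consecutive groups of size $g$.
3. Split at a uniform arc of the first group and an independent uniform arc of the third.

Each new cycle misses the second or the fourth group, as well as the two removed arcs. It therefore has at most $L-g-2\le7L/8$ of the $T$-arcs.

### 5.3 Moving the Values

We keep a set $G$ of *guarded* cells. A *step* changes the active values by some $\Delta t$. For each cell we record

$$W[a]=\sum_{\text{steps}}\sum_u v_u[a]\,\Delta t_u,\qquad Q[a]=\sum_{\text{steps with }a\notin G}\ \sum_u v_u[a]^2(\Delta t_u)^2,$$

$$\Phi[a]=\cosh\big(W[a]/\sqrt k\big)\,\exp\big(-16\,Q[a]/k\big).$$

For a vector $z$ indexed by the active cycles, write

$$\lambda_z[a]=\sum_uv_u[a]z_u,\qquad q_z[a]=\sum_uv_u[a]^2z_u^2 .$$

**Lemma 1.** *Suppose more than $2|G|$ cycles are active, and let $w[a]>0$ be rational weights for $a\notin G$. In polynomial time one can find a nonzero integer vector $z$ with $\lambda_z[a]=0$ for all $a\in G$ and*

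$$\sum_{a\notin G}w[a]\lambda_z[a]^2\le2\sum_{a\notin G}w[a]\,q_z[a].$$

The proof is in Appendix C.

To make a step, choose powers of two $w[a]\in[\Phi[a],4\Phi[a]]$ and apply Lemma 1. Scale $z$ by the largest positive factor for which $\|z\|_1\le1$ and both $t+z$ and $t-z$ have all coordinates in $[0,1]$. Move to one of these two points by a fair coin toss.

### 5.4 The Complete Routine

Let $\rho=8/7$, $k_s=k\rho^s$ and $\Delta_s=64k_s\rho^{s/2}$. Let $S$ be the least integer $s\ge0$ with $k_s\ge2r$.

```
1  G ← all cells
2  while G is not empty do                            // a phase
3      T ← G
4      for s = S, S−1, ..., 0 do                      // a stage
5          while more than 2|G| cycles are active, make a step
6          delete from T every cell of degree greater than Δ_s
7          if s ≥ 1, apply one independent random split to each
               active cycle that has more than k_(s−1) T-arcs
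8      G ← G \ T
9  while some cycle is active, make a step
```
**Algorithm 1:** Making half-integral histograms integral.

A cell stops being guarded only when its degree is $O(k)$, so the later steps change it by about $\sqrt k$. Splits remove arcs only at cells of controlled degree, and their chords are spread over $\Omega(k)$ rows. The two sources of error mirror the two cases of Section 4.

**Lemma 2.** *Given half-integral $X_\ell\in P_\ell$, Algorithm 1 runs in expected polynomial time and returns integer $Y_\ell\in P_\ell$. For $1<p<\infty$,*

$$\mathbb E\,\Big|\sum_\ell(Y_\ell-X_\ell)\Big|_p=O\Big(p\sqrt k+\frac{p^3}{p-1}\Big(\frac rk\Big)^{1-1/p}\Big).$$

*If $k\ge2r$, then the bound is $O(p\sqrt k)$ for all $1\le p<\infty$, and zero entries of each $X_\ell$ remain zero.*

The proof is in Appendix D.

## 6. MATHEMATICAL TOOLS

### 6.1 Network Flows

Given a rational circulation, one can find in polynomial time an integer circulation that equals its floor or ceiling on every arc [19].

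### 6.2 Three-Dimensional Matching

An instance consists of disjoint sets $V_1,V_2,V_3$ of size $n$ and a set of triples $U\subseteq V_1\times V_2\times V_3$. Petrank [18] proved that there are constants $B$ and $\gamma>0$ for which the following is NP-hard. Given an instance in which each element lies in between $1$ and $B$ triples, distinguish the existence of $n$ disjoint triples from the case that at most $(1-\gamma)n$ triples can be pairwise disjoint.

### 6.3 Probability

Hoeffding's inequality states that a sum of $n$ independent variables, each confined to an interval of length $b$, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(nb^2))$. The same bound holds for the lower tail. The Paley–Zygmund inequality gives

$$\Pr\big[Z^2\ge \tfrac14\mathbb EZ^2\big]\ge\tfrac9{16}\,(\mathbb EZ^2)^2/\mathbb EZ^4 .$$

## 7. IMPLIED CONSTRAINTS

### 7.1 Approximate Sufficiency

In the terminology of [1], the condition $H\in\mathcal P$ is a necessary implied constraint. It is sufficient up to an error that, in the worst case, no efficient test can improve by more than a constant factor unless $\mathrm P=\mathrm{NP}$.

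**Corollary 3.** *Let $1<p<\infty$, and let the public knowledge consist of marginal bounds. Then*

$$0\le d_p(H)-\min_{X\in\mathcal P}|H-X|_p\le C_p\,r^{\alpha(p)} .$$

*For fixed $r\ge3$, with $c$ and $m$ in the input, distinguishing $d_p(H)=0$ from $d_p(H)>\tau$ takes deterministic polynomial time if $\tau\ge C_pr^{\alpha(p)}$. It is NP-hard if $0\le\tau<\varepsilon r^{\alpha(p)}$.*

*Proof.* The left inequality holds because $\mathcal E\subseteq\mathcal P$. For the right one, apply Theorem 2 to rational points of $\mathcal P$ approaching a minimizer. The polynomial-time test accepts exactly when $H\in\mathcal P$. Hardness is Theorem 1(a). ∎

This gives a way to publish a histogram that is certain to be extendable. Let $H\in\mathcal E$ be the true histogram and $\widehat H$ a differentially private measurement of it. Project $\widehat H$ onto $\mathcal P$ by least squares, and apply Theorem 2 to obtain $\widetilde H\in\mathcal E$. Projection onto a convex set containing $H$ cannot increase the distance to $H$, so

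$$\mathbb E|\widetilde H-H|_2\le\mathbb E|\widehat H-H|_2+O(r^{1/4}).$$

Only $\widehat H$ and public knowledge are used, so there is no further privacy loss. The guarantee concerns the aggregate histogram, not the accuracy of individual locales.

### 7.2 Structural Zero Cells

Suppose that a set of cells must be empty in every locale, and add this requirement to each $P_\ell$. For exact extension such requirements compose freely with the others [1, Theorem 8]. For approximate extension they change the exponent.

**Theorem 4.** *With structural zeros allowed, both parts of Theorem 1 hold with $\varepsilon\sqrt r$ in place of $\varepsilon r^{\alpha(p)}$. For $1\le p<\infty$, Theorem 2 holds with the bound $O(p\sqrt r)$.*

The proof is in Appendix F. The upper bound is the one expected from discrepancy theory and is included for comparison.

Floor-or-ceiling rounding preserves zeros. By part (b) it therefore has worst-case error $\Omega(\sqrt r)$, even when no structural zeros are imposed. Any algorithm that attains Theorem 2 must sometimes place people where the fractional solution places none.

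## 8. CONCLUSIONS AND FUTURE WORK

For fixed $1<p<\infty$ and unrestricted $c$ and $m$, extension with two public marginals changes from NP-hard to tractable at additive error $\Theta_p(r^{(p-1)/(3p-2)})$.

The endpoint norms remain open. Taking $p=1+1/\lceil\log_22r\rceil$ in Theorem 2 gives mean absolute error $O(\log 2r)$, against the lower bound $\Omega(1)$. Taking $p=\lceil\log_24rc\rceil$ gives maximum error $O(r^{1/3}\log^2 2rc)$, against the lower bound $\Omega(r^{1/3})$.

For $p>1$ our lower bounds use a number of columns that is superpolynomial in $r$, so smaller errors may be possible for nearly square tables. We have not optimized constants, and the gain over $\sqrt r$ is asymptotic. It would also be useful to control the error at all levels of a geographic hierarchy at once.

## 9. REFERENCES

[1] J. Abowd, D. Kifer, B. Moran, R. Ashmead, P. Leclerc, W. Sexton, S. Garfinkel, and A. Machanavajjhala. Census TopDown: Differentially private data, incremental schemas, and consistency with public knowledge. Draft, July 2019.

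[2] N. Alon and A. Graur. Efficient splitting of necklaces. In *ICALP*, 2021.

[3] N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In *STOC*, 2012.

[4] S. Balasubramanian, B. Kalyanasundaram, and M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190, 2026.

[5] N. Bansal. On a generalization of iterated and randomized rounding. In *STOC*, 2019.

[6] N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. In *STOC*, 2017.

[7] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3:1–8, 1981.

[8] H. Brinkop, H. Chen, L. Chen, K. Jansen, and G. Zhang. Approximation algorithms for integer programming with resource augmentation. arXiv:2512.24302.

[9] M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. In *SODA*, 2011.

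[10] J. A. De Loera, R. Hemmecke, S. Onn, and R. Weismantel. N-fold integer programming. *Discrete Optim.*, 5:231–241, 2008.

[11] J. A. De Loera and S. Onn. The complexity of three-way statistical tables. *SIAM J. Comput.*, 33:819–836, 2004.

[12] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.*, 17:806–821, 2006.

[13] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 146:525–554, 2014.

[14] S. Guo, E. X. Fang, and J. Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

[15] S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. arXiv:2609.23540, 2026.

[16] A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. In *IPCO*, 2017.

[17] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7:151–160, 1986.

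[18] E. Petrank. The hardness of approximation: Gap location. *Comput. Complexity*, 4:133–157, 1994.

[19] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

# APPENDIX

## A. A SIGN MATRIX FOR SLOWLY CHANGING VECTORS

The reduction needs a matrix that detects a vector with many nonzero entries, even if the vector changes slightly from one row of the matrix to the next.

**Lemma 3.** *For every integer $B\ge1$ and every $\zeta\in(0,1)$ there is $\delta\in(0,\zeta]$ with the following property. For every power of two $k\ge1$ there are an integer $h\in[\delta k,k]$ and vectors $M_1,\dots,M_k\in\{\pm1\}^h$ such that*

$$\sum_{s=1}^k|\langle M_s,z_s\rangle|\ge\delta k^{3/2}$$

*whenever $z_1,\dots,z_k\in\{-B,\dots,B\}^h$, the vector $z_1$ has at least $\zeta h$ nonzero entries, and $\sum_{s<k}\|z_{s+1}-z_s\|_1\le\delta h$.*

*Proof.* Let $\kappa=1/(256\ln(2B+1))$, and require $\delta\le\min(\zeta,\kappa/2)$.

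If $k<2/\kappa$, take $h=1$ and all $M_s=1$. Then $h\ge\delta k$. The sequence $z_s$ must be constant and nonzero, so the sum is at least $k\ge\delta k^{3/2}$.

Otherwise take $h=\lfloor\kappa k\rfloor\ge\kappa k/2$, and choose all entries of the $M_s$ independently and uniformly. We show that two estimates hold together with positive probability.

*A lower estimate.* Fix $z\ne0$. The variable $\langle M_s,z\rangle$ has second moment $\|z\|_2^2$ and fourth moment at most $3\|z\|_2^4$. By Paley–Zygmund, its absolute value is at least $\|z\|_2/2$ with probability at least $3/16$. By Hoeffding, this happens for at least $k/8$ indices $s$, except with probability $e^{-k/128}$. There are $(2B+1)^h\le e^{k/256}$ vectors to consider. So, except with probability $e^{-k/256}<1/2$,

$$\sum_s|\langle M_s,z\rangle|\ge\frac{k\|z\|_2}{16}\qquad\text{for all }z\in\{-B,\dots,B\}^h. \tag{2}$$

*An upper estimate.* Fix an interval $I\subseteq[k]$ of length $b$, signs $(\sigma_s)_{s\in I}$, and $z\in\{-2B,\dots,2B\}^h$ with $q\ge1$ nonzero entries. By Hoeffding,

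$$\Pr\Big[\sum_{s\in I}\sigma_s\langle M_s,z\rangle>2B\sqrt{2bqx}\Big]\le e^{-x}.$$

For given $b$ and $q$ there are at most $k\,2^b(4eBk/q)^q$ choices of $(I,\sigma,z)$. There are at most $k^2$ pairs $(b,q)$. Using $\ln y\le2\sqrt y$ and $q\le k$, we have

$$\ln\big(4k^32^b(4eBk/q)^q\big)\le b+\big(10+\ln(4eB)\big)\sqrt{kq}.$$

Take $x$ to be the right side. A union bound shows that, except with probability $1/4$, all such $I$ and $z$ satisfy

$$\sum_{s\in I}|\langle M_s,z\rangle|\le A\big(b\,q^{1/2}+b^{1/2}k^{1/4}q^{3/4}\big), \tag{3}$$

where $A$ depends only on $B$. Fix vectors that satisfy (2) and (3).

*Dyadic chaining.* For $0\le j<\log_2k$, divide $[k]$ into $2^j$ equal intervals, said to have level $j$. For each such interval $J$, let $J^+$ be its right half. Put $z_J=z_{\min J^+}-z_{\min J}$, and let $q_J$ be the number of nonzero entries of $z_J$. Telescoping gives

$$z_s=z_1+\sum_{J:\,s\in J^+}z_J .$$

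Intervals of one level are disjoint, so their $q_J$ sum to at most $\delta k$. By concavity, at level $j$,

$$\sum_Jq_J^{1/2}\le2^{j/2}(\delta k)^{1/2},\qquad\sum_Jq_J^{3/4}\le2^{j/4}(\delta k)^{3/4}.$$

Apply (3) to each pair $(J^+,z_J)$, with $b\le k2^{-j}$. This yields

$$\sum_s|\langle M_s,z_s-z_1\rangle|\le Ak^{3/2}\sum_{j\ge0}\big(2^{-j/2}\delta^{1/2}+2^{-j/4}\delta^{3/4}\big)\le14A\sqrt\delta\,k^{3/2}.$$

Since $\|z_1\|_2\ge\sqrt{\zeta\kappa k/2}$, inequality (2) now gives

$$\sum_s|\langle M_s,z_s\rangle|\ge\Big(\tfrac1{16}\sqrt{\zeta\kappa/2}-14A\sqrt\delta\Big)k^{3/2}.$$

This is at least $\delta k^{3/2}$ when $\delta$ is small enough in terms of $B$ and $\zeta$. ∎

## B. PROOF OF THEOREM 1

### B.1 The Starting Problem

Take $B\ge2$ and $\gamma\le1$ from Section 6.2, and put $\eta=\gamma/(B+1)$. Call a matching instance *far* if every set of triples leaves at least $\eta n$ elements not covered exactly once.

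Petrank's negative instances are far. Suppose a set of triples leaves $\beta$ such elements. It has at least $n-\beta$ triples. Deleting the at most $B\beta$ triples that meet these elements leaves a matching. Hence $n-(B+1)\beta\le(1-\gamma)n$, so $\beta\ge\eta n$.

Let $k$ be a power of two, to be chosen later. Apply Lemma 3 with $\zeta=\eta/12$ to obtain $\delta$, $h$ and $M_1,\dots,M_k$. Taking $h$ disjoint copies of an instance preserves both being far and having a perfect matching. We may therefore assume that $h$ divides $n$.

### B.2 An Instance with $3k$ Rows

Let $K=3k$. Both rows and *positions* are numbered $1,\dots,K$, cyclically. Write each position as $s=(\nu-1)k+\sigma$ with $\nu\in[3]$ and $\sigma\in[k]$.

Partition each $V_\nu$ into groups of size $h$, and identify each group with $[h]$. For a position $s=(\nu-1)k+\sigma$ and a group $\Gamma\subseteq V_\nu$, make two columns $(s,\Gamma,\pm)$. They are associated with the sets

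$$\Gamma_s^\pm=\{x\in\Gamma:M_\sigma[x]=\pm1\}.$$

There are $c_0=6kn/h$ columns. In column $(s,\Gamma,\pm)$, define the histogram $H_0$ as follows.

- The *test cell*, in row $s$, has count $|\Gamma_s^\pm|$.
- The *partner cell*, in row $s-1$, has count $\sum_{x\in\Gamma_s^\pm}(\deg x-1)$, where $\deg x$ is the number of triples containing $x$.
- All other cells are *null cells* and have count $0$.

Each triple $u$ becomes a locale with all $K$ row sums equal to $1$. At each position, exactly one column has an associated set that meets $u$. These $K$ columns have sum $1$ in locale $u$, and all other columns have sum $0$.

*Completeness.* Suppose $y\in[0,1]^U$ satisfies $\sum_{u\ni x}y_u=1$ for all $x$. In each of its $K$ columns, let locale $u$ put $y_u$ in the test cell and $1-y_u$ in the partner cell. This respects its marginals, and the locales add up to $H_0$. So a perfect matching gives an integer extension, and a fractional perfect matching gives a fractional one.

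For soundness, put $\varepsilon_0=\eta\delta^2/144$.

**Lemma 4.** *Suppose the matching instance is far, and take any integer locale histograms with the prescribed marginals. Then either at least $\varepsilon_0c_0$ people are in null cells, or the absolute errors of the aggregate in the test cells sum to at least $\varepsilon_0c_0\sqrt k$.*

*Proof.* Let $F$ be the number of people in null cells. Since $c_0\le6n/\delta$, we may assume $F\le\eta\delta n/24$.

Let $y_u^s=1$ if the person in locale $u$'s column at position $s$ occupies the test cell, and $y_u^s=0$ otherwise. Suppose $y_u^s=1$ and $y_u^{s+1}=0$. The person at position $s+1$ is not in row $s+1$, and row $s$ is already occupied. That person is therefore in a null cell. A cyclic binary sequence has equally many rises and falls, so

$$\sum_{u,s}|y_u^{s+1}-y_u^s|\le2F.$$

For $x\in V_1\cup V_2\cup V_3$, put $Z_s[x]=\sum_{u\ni x}y_u^s-1$. These integers have absolute value at most $B$, and

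$$\sum_s\|Z_{s+1}-Z_s\|_1\le6F. \tag{4}$$

Because the instance is far, $Z_1$ has at least $\eta n$ nonzero entries. There are $3n/h$ groups. Those with fewer than $\eta h/6$ of these entries contain at most $\eta n/2$ of them in total. So at least $\eta n/(2h)$ groups each contain at least $\eta h/6$ of them.

At most $6F/(\delta h)\le\eta n/(4h)$ groups contribute more than $\delta h$ to (4). Hence at least $\eta n/(4h)$ groups have at least $\eta h/6$ nonzero entries in $Z_1$ and contribute at most $\delta h$ to (4).

Fix such a group $\Gamma\subseteq V_\nu$, and let $z_\sigma$ be the restriction of $Z_{(\nu-1)k+\sigma}$ to $\Gamma$. The vector $z_1$ has at least $\eta h/6-\delta h\ge\zeta h$ nonzero entries, so Lemma 3 applies.

The error in the test cell of $(s,\Gamma,\pm)$ is $\sum_{x\in\Gamma_s^\pm}Z_s[x]$. The errors for the two signs differ by $\langle M_\sigma,z_\sigma\rangle$. The test cells of $\Gamma$ thus have total absolute error at least $\delta k^{3/2}$. Summing over the groups gives at least

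$$\frac{\eta n}{4h}\,\delta k^{3/2}=\frac{\eta\delta}{24}\,c_0\sqrt k\ge\varepsilon_0c_0\sqrt k .\qquad∎$$

### B.3 Overlaying Copies in $r$ Rows

Suppose $r-K+1\ge r/3$. For each injection $\varphi:[K]\to[r]$, make a copy of all the locales.

The new columns are the pairs $(j,\psi)$, where $j$ is an old column, at position $s$ say, and $\psi:[K]\setminus\{s\}\to[r]$ is an injection. Copy $\varphi$ renames row $i$ as $\varphi(i)$. It renames column $j$ as $(j,\psi)$, where $\psi$ is the restriction of $\varphi$. Its marginals in all other rows and columns are zero.

Let $H$ be the sum of the renamed copies of $H_0$. Integer and fractional extensions of $H_0$ give extensions of $H$ of the same kind.

Every new column is shared by $r-K+1$ copies. If there are $R$ copies and $c$ columns, then

$$Rc_0=(r-K+1)c\ge rc/3. \tag{5}$$

Consider a column $(j,\psi)$.

- A row in the image of $\psi$ has the same role, partner or null, in all copies sharing the column. So there are at most $Kc$ null cells overall, and $H$ is zero on them.
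- A row outside the image of $\psi$ holds the test cell of exactly one copy. Every other copy sharing the column has marginal zero in that row. So errors in the test cells of different copies cannot cancel.

Now let the matching instance be far, take any $H'\in\mathcal E$, and apply Lemma 4 to each copy. One of its two alternatives holds for at least half of the copies.

In the first case, (5) shows that $H'-H$ has total mass at least $\varepsilon_0rc/6$ on at most $Kc$ cells. Hölder's inequality gives $|H'-H|_p\ge(\varepsilon_0/6)(r/K)^{1-1/p}$.

In the second case, (5) gives $|H'-H|_p\ge|H'-H|_1\ge(\varepsilon_0/6)\sqrt k$. Therefore

$$d_p(H)\ge\frac{\varepsilon_0}6\min\Big\{\Big(\frac r{3k}\Big)^{1-1/p},\ \sqrt k\Big\}. \tag{6}$$

### B.4 Choice of Parameters

Write $\alpha=\alpha(p)$, and let $k$ be the largest power of two not exceeding $\max(1,r^{2\alpha}/6)$. Then $r^{2\alpha}/12\le k\le r^{2\alpha}$. Also $K\le\max(3,r/2)$, so $r-K+1\ge r/3$.

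By (1) and (6), far instances give $d_p(H)\ge\varepsilon r^\alpha$ with $\varepsilon=\varepsilon_0/24$. For fixed $r$ and $p$, the vectors $M_\sigma$ and the number of copies are constants. The reduction therefore takes deterministic polynomial time, which proves (a).

For (b), start from the triples $000,011,101,110$ on three copies of $\{0,1\}$. Any two of them meet, so there is no perfect matching. Since $n=2$ and $\eta\le1/2$, this instance is far. The weights $y_u=1/2$ form a fractional perfect matching, so the resulting $H$ lies in $\mathcal P$. ∎

## C. PROOF OF LEMMA 1

Let $n>2|G|$ be the number of active cycles. The space

$$\mathcal V=\{z:\lambda_z[a]=0\text{ for all }a\in G\}$$

has dimension $d>n/2$. Put $\omega_u=\sum_{a\notin G}w[a]v_u[a]^2$ and $\langle z,z'\rangle_\omega=\sum_u\omega_uz_uz'_u$. The right side of the required inequality is $2\langle z,z\rangle_\omega$.

If some nonzero $z\in\mathcal V$ has $\langle z,z\rangle_\omega=0$, then both sides vanish and we are done. Otherwise take a basis $z^1,\dots,z^d$ of $\mathcal V$ that is orthonormal for this form.

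For $a\notin G$ we have $\lambda_z[a]=\langle f_a,z\rangle_\omega$, where $f_a$ has entries $v_u[a]/\omega_u$, read as $0$ when $\omega_u=0$. Bessel's inequality gives

$$\sum_{j=1}^d\sum_{a\notin G}w[a]\lambda_{z^j}[a]^2\le\sum_{a\notin G}w[a]\sum_{u:\,\omega_u>0}\frac{v_u[a]^2}{\omega_u}\le n<2d .$$

So one of the basis vectors works. The inequality is homogeneous, so normalization is unnecessary. Gaussian elimination and Gram–Schmidt over the rationals therefore find a suitable vector in polynomial time. ∎

## D. PROOF OF LEMMA 2

### D.1 Progress and Feasibility

At the start of stage $s$, every active cycle has at most $k_s$ $T$-arcs. This holds for $s=S$ because $k_S\ge2r$. Line 7 preserves it, by the $7L/8$ bound of Section 5.2.

Let $D=|G|$ in the current phase. After line 5, the degrees of the cells in $T$ sum to at most $2Dk_s$. Line 6 thus deletes at most $2Dk_s/\Delta_s=D\rho^{-s/2}/32$ cells. Since $\sum_{s\ge0}\rho^{-s/2}<16$, more than half of $G$ is still in $T$ at line 8. We obtain two facts.

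1. In phase $f=0,1,\dots$ we have $D\le2^{-f}rc$.
2. When a cell leaves $G$, its degree is at most $\Delta_0=64k$.

Steps and splits preserve feasibility. At the end all values are $0$ or $1$, so the output consists of integer points of the $P_\ell$.

### D.2 Running Time

There are $O(\log 2rc\cdot\log 2r)$ stages. The number of cycles stays polynomial, because each split uses up two original arcs.

Consider one execution of line 5 or line 9, starting with $n$ active cycles. The sum of $t_u^2$ over these cycles is at most $n$, and each step raises it by $\|z\|_2^2$ in expectation. A step with $\|z\|_1=1$ has $\|z\|_2^2\ge1/n$. Any other step deactivates a cycle with probability at least $1/2$. So the expected number of remaining steps, from any state, is at most $n^2+2n$. Repeated use of Markov's inequality gives an exponential tail at this scale.

After $\tau$ steps we have $|W[a]|,Q[a]\le\tau$, so the weights have $O(\tau)$ bits. The unscaled integer vector $z$ depends only on the weights, on $G$ and on the vectors $v_u$. Each step therefore multiplies the common denominator of $t$ by an integer whose length is polynomial in $\tau$ and the input size. The cost of $\tau$ steps is polynomial in the same quantities, and the expected running time is polynomial.

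### D.3 Decomposing the Error

Steps change the total flow on original arcs at cell $a$ by $W[a]$. Removing an original arc from its cycle subtracts an amount in $[0,1]$. A chord is never removed, and it ends with flow $0$ or $1$.

Let $N_{f,s}[a]$ be the number of splits that touch $a$ in stage $s$ of phase $f$. Then

$$\Big|\sum_\ell(Y_\ell-X_\ell)[a]\Big|\le|W[a]|+\sum_{f,s}N_{f,s}[a]. \tag{7}$$

### D.4 The Error from Steps

Let $1\le p<\infty$. A step leaves $\Phi[a]$ unchanged for $a\in G$. For $a\notin G$, it multiplies $\Phi[a]$ in expectation by

$$\cosh\big(\lambda_z[a]/\sqrt k\big)\,e^{-16q_z[a]/k}\le1+\frac{\lambda_z[a]^2-8q_z[a]}k .$$

Here we used $|\lambda_z[a]|\le1$, $q_z[a]\le1$ and $k\ge16$, together with $\cosh x\le1+x^2$ and $e^{-x}\le1-x/2$ on $[0,1]$. Summing over $a\notin G$, Lemma 1 gives

$$\sum\Phi\lambda_z^2\le\sum w\lambda_z^2\le2\sum wq_z\le8\sum\Phi q_z .$$

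Splits do not change $\Phi$. Hence $\sum_a\Phi[a]$ is a nonnegative supermartingale, and at termination $\mathbb E\sum_a\Phi[a]\le rc$.

From $e^{|x|}\le2\cosh x$ and $\ln y\le p\,y^{1/p}$ we obtain

$$|W[a]|\le p\sqrt k\,(2\Phi[a])^{1/p}+16\,Q[a]/\sqrt k . \tag{8}$$

By Jensen's inequality, the first term has expected $|\cdot|_p$ norm at most $2p\sqrt k$.

For the second term, condition on the history up to the moment when $a$ leaves $G$. At most $64k$ original arcs at $a$ then lie on active cycles. For one such arc, follow the value of the cycle containing it, and freeze this value if the arc is removed. This is a martingale in $[0,1]$.

Its squared increment $\xi_\tau$ at step $\tau$ is determined by the history $\mathcal F_\tau$ before that step's coin toss. Orthogonality of martingale increments gives $\mathbb E[\sum_{\tau'\ge\tau}\xi_{\tau'}\mid\mathcal F_\tau]\le1$. For an integer $b\ge1$, summing out the largest index repeatedly gives

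$$\mathbb E\Big(\sum_\tau\xi_\tau\Big)^b\le b!\;\mathbb E\sum_{\tau_1\le\dots\le\tau_b}\xi_{\tau_1}\cdots\xi_{\tau_b}\le b!\le b^b .$$

Take $b=\lceil p\rceil\le2p$. Since $Q[a]$ is a sum of at most $64k$ such variables, Minkowski's inequality gives $(\mathbb EQ[a]^p)^{1/p}\le128pk$. With (8), this proves

$$\mathbb E|W|_p=O(p\sqrt k). \tag{9}$$

### D.5 The Error from Splits

Let $p>1$. Fix a phase $f$ and a stage $s\ge1$, and condition on the history before line 7. Each $N_{f,s}[a]$ is then a sum of independent indicators. Let $\mu[a]$ be its mean. At most $2D$ cycles are split, so

$$\sum_a\mu[a]\le8D.$$

Every split in this stage has group size at least $g_s=k_{s-1}/16$. Also $g_s\le r$, because $k_{s-1}<2r$. A cell $a=(i,j)$ can be touched in two ways.

- *An arc at $a$ is removed.* This requires $a\in T$. At most $\Delta_s$ cycles can do it, each with probability at most $1/g_s$.
- *A chord is placed at $a$.* The cycle must have a $T$-arc in column $j$, and at most $r\Delta_s$ active cycles do. Among the selected arcs of one cycle, at most one lies in row $i$ and at most one lies in column $j$. These must be the two arcs drawn, which has probability at most $1/g_s^2$.

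It follows that

$$\mu[a]\le\frac{2r\Delta_s}{g_s^2}\le\Lambda_s:=2^{16}\,\frac rk\,\rho^{-s/2}.$$

Moreover $\Lambda_s\ge1$, since $k\rho^{s-1}<2r$.

We use a standard moment bound. Let $N=\sum_uI_u$ be a sum of independent indicators with mean $\mu$. For real $x\ge1$,

$$\mathbb EN^x=\sum_u\Pr[I_u=1]\;\mathbb E(1+N-I_u)^{x-1}\le\mu\,\mathbb E(1+N)^{x-1}.$$

Induction and Minkowski's inequality give $(\mathbb EN^b)^{1/b}\le\mu+b-1$ for integers $b\ge1$. Using this with $b=\lceil p-1\rceil$, and the display with $x=p$, gives

$$\mathbb EN^p\le\mu(\mu+p)^{p-1}.$$

Now sum over cells. Since $D\le2^{-f}rc$ and $\Lambda_s+p\le(1+p)\Lambda_s$,

$$\mathbb E|N_{f,s}|_p\le\Big(\frac{8D}{rc}\Big)^{1/p}(\Lambda_s+p)^{1-1/p}\le8(1+p)\,2^{-f/p}\Lambda_s^{1-1/p}.$$

The last bound does not depend on the history. We have $\sum_f2^{-f/p}=O(p)$ and $\sum_s\rho^{-s(1-1/p)/2}=O(p/(p-1))$. Therefore

$$\sum_{f,s}\mathbb E|N_{f,s}|_p=O\Big(\frac{p^3}{p-1}\Big(\frac rk\Big)^{1-1/p}\Big). \tag{10}$$

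Equations (7), (9) and (10) prove the main bound.

If $k\ge2r$, then $S=0$ and no split occurs. Only (9) contributes, and arcs with integer initial flow never change. ∎

## E. PROOF OF THEOREM 2

We remove one binary digit at a time, following [17]. Let $b=\lceil\log_2m\rceil$. Apply Section 6.1 to the circulation of $2^bX_\ell$ and divide the result by $2^b$. This gives $X_\ell^{(b)}\in P_\ell$ with entries in $2^{-b}\mathbb Z$. The aggregate changes by at most $m2^{-b}\le1$ in each cell.

For $j=b,b-1,\dots,1$, the matrices $2^{j-1}X_\ell^{(j)}$ are half-integral points of the polytopes $2^{j-1}P_\ell$. These polytopes are again given by integer marginal bounds. Apply Algorithm 1 and divide by $2^{j-1}$ to obtain $X_\ell^{(j-1)}\in P_\ell$. Return $Y_\ell=X_\ell^{(0)}$.

If $\beta$ is the bound of Lemma 2, the expected total error is at most

$$1+\sum_{j\ge1}2^{1-j}\beta=1+2\beta.$$

Choose an integer $k\ge16$ with $r^{2\alpha(p)}\le k\le32r^{2\alpha(p)}$. Then $\sqrt k=O(r^{\alpha(p)})$, and (1) gives $(r/k)^{1-1/p}\le r^{\alpha(p)}$. The stated bound follows. ∎

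## F. PROOF OF THEOREM 4

For the lower bounds, use Appendix B with $k$ equal to the largest power of two not exceeding $\max(1,r/6)$. Then $k\ge r/12$ and $r-K+1\ge r/3$.

Declare all null cells of the overlaid instance to be structural zeros. The integer and fractional extensions built from perfect and fractional perfect matchings avoid these cells, so they remain valid. The first alternative of Lemma 4 is now impossible. Hence far instances satisfy

$$d_p(H)\ge\varepsilon_0\sqrt k/6\ge\varepsilon\sqrt r,$$

and both parts follow as in Appendix B.4.

For the upper bound, ignore the structural zeros and run the procedure of Appendix E with $k=\max(16,2r)$. Its initial rounding preserves zero entries, and by Lemma 2 so does every call to Algorithm 1. The output therefore respects the structural zeros, and its expected error is $O(p\sqrt r)$. ∎
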